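\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist{topsep=4pt,itemsep=3pt,parsep=0pt}
\newcommand{\rob}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}
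\newcommand{\Pay}{\mathsf{Pay}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Tab}{\mathsf{Table}}
\newcommand{\Mm}{\mathsf{Minmax}}
\newcommand{\NM}{N_{\mathrm{Markov}}}

\title{The Joint State Space Brings Back the Curse of Multiagency\\ in Distributionally Robust Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In Markov games with $(s,a)$-rectangular total-variation uncertainty, a robust coarse correlated equilibrium (CCE) can be learned with a sample size that is linear in the number $S$ of states and free of the number $J$ of joint actions. When each of the $m$ players has a state of its own, however, $S$ is itself exponential in $m$. We ask whether a mediator that queries the simulator during play can avoid the joint states as well. At every fixed radius in $(0,1)$, we find that it can avoid any two of three costs, but not all three: a power of $S$, an exponential in $m$, and an exponential in the horizon $H$. We give two mediators whose cost does not depend on $S$. With at most $A_*$ actions per player, they implement an $\eps$-robust CCE using $(A_*H/\eps)^{O(H)}$ and $(H/\eps)^{O(\log J)}$ queries, respectively. The second is polynomial for fixed numbers of players and actions. In contrast, for binary actions and $\eps$ of order $1/m$, every mediator needs $\min\{S,2^m,m^H\}^{\Omega(1)}$ queries, whatever its memory. The polynomial mediator remembers who has deviated, and this memory is essential: a \emph{Markov} robust CCE needs $\frac14\min\{S,2^H\}$ queries already for two players and constant $\eps$. Neither lower bound survives the usual fail-state assumption.
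\end{abstract}

\section{Introduction}\label{sec:intro}
A policy trained in a simulator is eventually run in an environment that the simulator describes only approximately. Robust Markov decision processes (MDPs)~\cite{iyengar,nilim} account for this by scoring a policy against the least favorable kernel near the nominal one, and robust Markov games apply the same criterion to each of several players. In the model of Shi et al.~\cite{shi}, nature may move each transition distribution within a total-variation (TV) ball, separately for every stage, state, and joint action. The learner samples the nominal kernel and seeks a robust coarse correlated equilibrium (CCE).

The first guarantee for this model grew with the number $J=\prod_iA_i$ of joint actions~\cite{shi}, and hence exponentially with the number $m$ of players. Wang~\cite{wang} recently removed this \emph{curse of multiagency}. That algorithm finds a Markov $\eps$-robust CCE from $\widetilde O(SA_*H^5D^4/\eps^4)$ samples. Here $S$ counts the states, $H$ is the horizon, $A_*=\max_iA_i$, and $D=\min\{H,1/\rho\}$ for the smallest radius $\rho$.

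The factor $S$ remains, and it can hide the same exponential. If every player has a position or an inventory, even a single bit, then $S\ge2^m$. A table with an entry for each state is then out of reach, but a CCE does not need a table. It is run by a mediator, who has to act only at the states that occur and can call the simulator on arrival. Moreover, the error of Wang's estimate of the worst-case continuation value does not depend on $S$. This suggests the question of this paper: \emph{can a robust CCE be implemented efficiently without paying for either the joint actions or the joint states?}

Without robustness the answer is negative for a reason unrelated to multiagency, since one agent in a large state space already needs a number of queries exponential in $H$~\cite{kmn}. A positive radius removes that obstacle. To see why, let $p$ be a transition distribution and $u$ a vector of continuation values. Nature deletes the best $\rho$-fraction of $p$ and puts it on the worst state, so
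\begin{equation}\label{eq:split}
 \rob_\rho(p,u)\coloneqq\min_{q:\,\TV(q,p)\le\rho}qu=\cL_\rho(p,u)+\rho\min_su(s),
\end{equation}
where $\cL_\rho(p,u)$ integrates $u$ over the remaining mass $1-\rho$. The last term cannot be found without searching the state space, but it is common to all actions. The first term discounts the future by $1-\rho$. A single agent can therefore ignore the worst state and look only about $\rho^{-1}\log(H/\eps)$ stages ahead. One might expect the same of a mediator, but for many players this is false.

\textbf{Main result.}
Fix a common radius $\rho\in(0,1)$. We give two mediators whose cost does not depend on $S$ (Theorem~\ref{thm:upper}). One is Markov, and its cost is independent of $m$ and exponential in $H$. The other punishes deviations, and its cost is polynomial in $H/\eps$ for fixed $J$. Our main result is that these two and Wang's algorithm essentially exhaust the possibilities. For binary actions and $\eps=(1-\rho)^2/(4m)$, the least number $N$ of queries that implements an $\eps$-robust CCE satisfies
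\[
 \log N\asymp\min\{\log S,\ m,\ H\}
\]
up to a factor $O(\log(mH))$, in the parameter range of Theorem~\ref{thm:many}. The lower bound covers all equilibria, with arbitrary dependence on the history. In particular, $2^{\Omega(m)}$ queries are needed when $S=2^m$ and $H=m$. With the same $S$, $H$, and $\eps$, any fixed number of players needs only $m^{O(1)}$ queries, so the exponential is caused by the number of players.

For Markov equilibria, which are the ones learned in~\cite{shi,wang}, the short lookahead fails much sooner. Two players with four actions each need $\frac14\min\{S,2^H\}$ queries at an accuracy that depends only on $\rho$ (Theorem~\ref{thm:two}). Table~\ref{tab} collects the bounds.

\begin{table}[t]
\centering
\caption{Total number of queries for implementing an $\eps$-robust CCE during one episode, at a fixed common radius $\rho\in(0,1)$ and in the parameter range of each theorem.}\label{tab}
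\smallskip
{\small
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Policy & Bound & Queries\\
\midrule
Shi et al.~\cite{shi} & Markov & upper & $\widetilde O(SJH^3/\eps^2)$\\[2pt]
Wang~\cite{wang} & Markov & upper & $\widetilde O(SA_*H^5/\eps^4)$\\[2pt]
Theorem~\ref{thm:upper}(i) & Markov & upper & $(A_*H/\eps)^{O(H)}$\\[2pt]
Theorem~\ref{thm:upper}(ii) & remembers the deviator & upper & $(H/\eps)^{O(\log J)}$\\[2pt]
Theorem~\ref{thm:two} & Markov, two players & lower & $\frac14\min\{S,2^H\}$\\[2pt]
Theorem~\ref{thm:many} & arbitrary & lower & $\min\{S,2^m,m^H\}^{\Omega(1)}$\\
\bottomrule
\end{tabular}}
\end{table}

\textbf{Overview of the approach.}
The worst-state term in~\eqref{eq:split} cancels when two actions are compared under the same continuation values, and the upper bounds exploit this. It does not cancel in the equilibrium gap, because obedience and deviation have different continuation values. Through this term, a mistake at a late stage can enter the gap without any discount. Both lower bounds use it to force correct play at the leaves of a deep tree, and then carry this constraint to the root through the players' incentives. With two players, the Markov property keeps the constraint from weakening along the way. With many players, we hide every useful punishment among the joint actions, and we make the worst cases of different players hard to tell apart.

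\subsection{Related work}

\textbf{Sample complexity of robust Markov games.}
The guarantees of~\cite{shi,wang} are linear in $S$, as is that of~\cite{shi2} for policy-induced uncertainty sets. Large state spaces have been treated through linear~\cite{gai} or general~\cite{ghosh} function approximation. We make no structural assumption on the kernel. From~\cite{wang} we borrow the state-free error bound for the plug-in backup and the use of one batch as bandit feedback for all players.

\textbf{Planning in large state spaces.}
Sparse sampling~\cite{kmn} plans in an MDP at a cost independent of $S$. The closest precedent for our question is its extension to nominal general-sum games by Kearns, Mansour, and Singh~\cite{kms}, whose cost is exponential in both $m$ and $H$. Shazman et al.~\cite{rss} adapt sparse sampling to one agent with TV uncertainty. Following~\cite{panaganti}, they remove the worst-state term by assuming a fail state. Pariente and Indelman~\cite{icvar} treat iterated conditional value-at-risk (CVaR). For nominal discounted MDPs, Beck et al.~\cite{beck} obtain a cost polynomial in $1/\eps$ by a multilevel recursion, which we adapt to robust minmax values. Identity~\eqref{eq:split} is the known representation of the TV worst case as a mixture of CVaR and the extreme outcome~\cite{jiang}. Building a correlated equilibrium from one-shot games with minmax continuation values, backed by threats, is an idea of Solan and Vieille~\cite{solan}.

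\textbf{Lower bounds for equilibria.}
Stationary Markov CCE of discounted games are PPAD-hard to compute~\cite{dgz,farina}. Foster, Golowich, and Kakade~\cite{foster} prove a $2^{\Omega(m)}$ query bound for CCE that are mixtures of few product policies. Our bounds are unconditional and allow nonstationary policies, and Theorem~\ref{thm:many} places no restriction on the form of the equilibrium. Lu et al.~\cite{lu} show that states which only nature can reach obstruct robust learning from trajectories. Here every state can be queried, and the single-agent problem is tractable. Our many-player construction uses two ideas from complexity theory. A false claim survives each random challenge, as in the sum-check protocol~\cite{lfkn}, and the random labels of a graph can only be found from the bottom up, as in pebbling arguments~\cite{dnw}.

\section{Problem formulation}\label{sec:model}

\textbf{Notation.}
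Let $[k]=\{1,\dots,k\}$, and let $\Delta(\mathcal X)$ denote the distributions on a finite set $\mathcal X$. We put $qu=\sum_xq(x)u(x)$, $\min u=\min_xu(x)$, $\TV(q,p)=\frac12\|q-p\|_1$, and $\|Y\|_2=(\E Y^2)^{1/2}$. Logarithms are natural unless a base is shown.

\subsection{Games, policies, and robust values}

A game has $m$ players, $H$ stages, and a state space $\cS$ of size $S$. Player $i$ has an action set $\cA_i$ of size $A_i$, a known reward $r_{i,h}(s,a)\in[0,1]$, and a known radius $\rho_i\in[0,1]$. We set
\[
 \cA=\prod_i\cA_i,\qquad J=|\cA|,\qquad A_*=\max_iA_i,\qquad \rho=\min_i\rho_i,\qquad D=\min\{H,1/\rho\},
\]
with $1/0=\infty$. The nominal rows $P_h(\cdot\mid s,a)\in\Delta(\cS)$ are unknown. We write $p_a$ for such a row when $h$ and $s$ are clear. A \emph{query} names any triple $(h,s,a)$ and returns a fresh draw from its row.

The \emph{history} at stage $h$ consists of the current state and all earlier states, recommendations, and joint actions. A \emph{policy} $\pi$ maps each history to the law of a recommendation in $\cA$. It is \emph{Markov} if this law has the form $\pi_h(\cdot\mid s)$. An obedient player plays its component of the recommendation, and a coarse deviator chooses its action from the history alone. The recommendation and the played action $a$ then become public. When player $i$ evaluates the game, nature next chooses a row within TV distance $\rho_i$ of $p_a$, using all public information.

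Let $V^\pi_{i,1}(s)$ be the expected return of player $i$ from the initial state $s$ when everybody obeys and nature minimizes. Let $V^\dagger_{i,1}(s)$ be the largest such worst-case return that $i$ can obtain by a coarse deviation while the others obey $\pi$. The policy is an \emph{$\eps$-robust CCE} if
\[
 V^\dagger_{i,1}(s)-V^\pi_{i,1}(s)\le\eps\qquad\text{for all }i\in[m]\text{ and }s\in\cS.
\]
Both values belong to finite-horizon games of perfect information between $i$ and nature, so backward induction computes them. For a Markov policy it gives, from zero terminal values,
\begin{equation}\label{eq:bellman}
\begin{aligned}
 V^\pi_{i,h}(s)&=\E_{a\sim\pi_h(\cdot\mid s)}\bigl[r_{i,h}(s,a)+\rob_{\rho_i}(p_a,V^\pi_{i,h+1})\bigr],\\
 V^\dagger_{i,h}(s)&=\max_{b\in\cA_i}\E_{a\sim\pi_h(\cdot\mid s)}\bigl[r_{i,h}(s,(b,a_{-i}))+\rob_{\rho_i}(p_{(b,a_{-i})},V^\dagger_{i,h+1})\bigr].
\end{aligned}
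\end{equation}
These are also the equations for a nature that fixes its kernel in advance~\cite[Lemma~2.1]{wang}. For Markov policies our criterion is thus exactly that of~\cite{shi,wang}.

\subsection{Mediators and their cost}

A \emph{mediator} is a randomized procedure that issues the recommendations during one episode. It may make queries before and during the episode, and it may keep private memory.

\begin{definition}[Implementation]\label{def:impl}
A mediator \emph{implements an $\eps$-robust CCE with $N$ queries} if, for every nominal kernel, it never makes more than $N$ queries and the following holds. There is a distribution over policies, giving probability at least $2/3$ to $\eps$-robust CCEs, such that the mediator's recommendations have the same law as when a policy is drawn from this distribution before play and then followed. The implementation is \emph{Markov} if the distribution is supported on Markov policies.
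\end{definition}

A learner that first samples and then outputs a policy, as in~\cite{shi,wang}, is a special case. Consider all games with at most $S$ states, $m$ players, $A_*$ actions per player, and $H$ stages, in which every radius equals $\rho$. We write $N$ for the least number of queries that suffices for every reward table in this class, and $\NM$ for its Markov counterpart. Thus $N\le\NM$.

\section{Algorithms and main results}\label{sec:main}

Both algorithms use only the first term of~\eqref{eq:split}. For a random variable $Y$ with finitely many values, define the \emph{trimmed backup}
\begin{equation}\label{eq:trim}
 \cL_\rho(Y)\coloneqq\min\bigl\{\E[\omega Y]:\ 0\le\omega\le1,\ \E\omega=1-\rho\bigr\},
\end{equation}
where $\omega$ ranges over random variables. We write $\cL_\rho(p,u)$ for $\cL_\rho(u(X))$ with $X\sim p$. Every call of a procedure below uses fresh randomness and fresh queries.

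\subsection{A Markov mediator}

At stage $h$ and state $s$, the first mediator recommends $\Rec_h(s)$ from Algorithm~\ref{alg:nested}. Two runs may select very different equilibria, so the mediator evaluates a successor by simulating its own future behavior there many times. The parameters are
\begin{equation}\label{eq:par1}
 n=\bigl\lceil16H^4D^2/\eps^2\bigr\rceil,\qquad T=\bigl\lceil8H^2D^2A_*\log(2A_*)/\eps^2\bigr\rceil .
\end{equation}

\begin{algorithm}[htb]
\caption{Nested sampling with shared bandit feedback}\label{alg:nested}
\begin{algorithmic}[1]
\Function{$\Pay_h$}{$s,a$}
 \State \textbf{if} $h=H$ \textbf{then return} $(r_{i,H}(s,a))_{i\in[m]}$
 \State query $X_1,\dots,X_n\sim p_a$ and set $Y_j\gets\Eval_{h+1}(X_j)\in\mathbb R^m$ for $j\in[n]$
 \State \Return for each $i$ the sum of $r_{i,h}(s,a)$ and $\cL_{\rho_i}$ of the empirical law of $Y_{1,i},\dots,Y_{n,i}$
\EndFunction
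\Function{$\Rec_h$}{$s$}
 \State start one copy of EXP3 for each player $i$, with learning rate $\sqrt{2\log A_i/(A_iT)}$
 \For{$t=1,\dots,T$}
  \State draw the components of $a_t$ independently from these copies and set $g\gets\Pay_h(s,a_t)$
  \State give the loss $1-g_i/D$ to the copy of each player $i$
 \EndFor
 \State \Return $a_\tau$ for a uniform $\tau\in[T]$
\EndFunction
\Function{$\Eval_h$}{$s$}
 \State \Return the average of $n$ independent evaluations of $\Pay_h(s,\Rec_h(s))$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{A mediator that remembers the deviator}

Assume $\rho>0$. The minmax value of player $i$ for a table $g\in\mathbb R^{\cA}$ is
\[
 \val_i(g)\coloneqq\min_{\mu\in\Delta(\cA)}\max_{b\in\cA_i}\E_{a\sim\mu}\,g(b,a_{-i}).
\]
Unlike an equilibrium payoff, it is $1$-Lipschitz in the maximum norm of $g$. Rough estimates can therefore be reused in more accurate ones, as Algorithm~\ref{alg:multi} does. Its parameters are
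\begin{equation}\label{eq:par2}
 M=\bigl\lceil4096J/\rho^2\bigr\rceil,\qquad k_*=\bigl\lceil(4/\rho)\log(4HD/\eps)\bigr\rceil .
\end{equation}

\begin{algorithm}[htb]
\caption{Multilevel estimate of the payoffs under minmax continuation}\label{alg:multi}
\begin{algorithmic}[1]
\Function{$\Tab^k_h$}{$s$}
 \State \textbf{if} $k=0$ \textbf{then return} zero tables
 \State \textbf{if} $h=H$ \textbf{then return} $(r_{i,H}(s,\cdot))_{i\in[m]}$
 \For{$a\in\cA$}
  \For{$\ell=1,\dots,k-1$ and $j=1,\dots,M^{k-\ell}$}
   \State query $X\sim p_a$; set $Y_{\ell j}\gets\Mm^\ell_{h+1}(X)$ and $Y'_{\ell j}\gets\Mm^{\ell-1}_{h+1}(X)$
  \EndFor
  \State $\widehat\varphi_{i,a}(\alpha)\gets\sum_{\ell}M^{\ell-k}\sum_j\bigl(\min\{Y_{\ell j,i},\alpha\}-\min\{Y'_{\ell j,i},\alpha\}\bigr)$ for all $i$
  \State $\widehat Q_i(a)\gets r_{i,h}(s,a)+\max_{0\le\alpha\le D}\{\widehat\varphi_{i,a}(\alpha)-\rho_i\alpha\}$ for all $i$
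 \EndFor
 \State \Return $(\widehat Q_i)_{i\in[m]}$
\EndFunction
\Function{$\Mm^k_h$}{$s$}
 \State $(\widehat Q_i)_i\gets\Tab^k_h(s)$; \Return for each $i$ the number $\val_i(\widehat Q_i)$, clipped to $[0,D]$
\EndFunction
\end{algorithmic}
\end{algorithm}

The \emph{trigger mediator} starts in mode $0$. After the first stage at which somebody disobeys, it switches permanently to mode $i$, where $i$ is the smallest index of a player who disobeyed at that stage. At each $(h,s)$ it computes $(\widehat Q_i)_i=\Tab^{k_*}_h(s)$. In mode $0$ it samples its recommendation from an exact CCE of the one-shot game with these payoffs. In mode $i$ it samples from a distribution attaining $\val_i(\widehat Q_i)$. Ties are broken by a fixed rule.

\subsection{Main results}

\begin{theorem}[Mediators whose cost does not depend on the states]\label{thm:upper}
Let $H\ge2$ and $0<\eps\le1$, and allow player-specific radii.
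\begin{enumerate}[label=\textup{(\roman*)}]
\item Algorithm~\ref{alg:nested} gives a Markov implementation of an $\eps$-robust CCE with at most
\[
 (3n^2T)^{H-1}\le\bigl(C_0A_*\log(2A_*)H^{10}D^6/\eps^6\bigr)^{H-1}
\]
queries, where $C_0$ is an absolute constant.
\item If $\rho>0$, the trigger mediator implements an $\eps$-robust CCE with at most
\[
 H(4JM)^{k_*}=(H/\eps)^{O(\rho^{-1}\log(2J/\rho))}
\]
queries.
\end{enumerate}
In both cases the distribution in Definition~\ref{def:impl} is concentrated on a single policy.
\end{theorem}

\begin{theorem}[Markov equilibria are hard for two players]\label{thm:two}
Let $0<\rho<1$, $\eps\le\rho^2(1-\rho)^2/64$, $m\ge2$, $A_*\ge4$, $H\ge3$, and $S\ge5$. Then
\[
 \NM\ge\tfrac14\min\{S,2^H\}.
\]
\end{theorem}

\begin{theorem}[All equilibria are hard for many players]\label{thm:many}
There is an absolute constant $m_0$ such that, for $0\le\rho<1$, $m\ge m_0$, $\eps\le(1-\rho)^2/(4m)$, $A_*\ge2$, $H\ge3$, and $S\ge m^{100}$,
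\[
 N\ge\min\{S,2^m,m^H\}^{1/1200}.
\]
\end{theorem}

Combining Theorems~\ref{thm:upper} and~\ref{thm:many} with Wang's bound $N=O\bigl(SA_*H^5D^4\eps^{-4}\log(2mA_*SH)\bigr)$ \cite[Theorem~3.1]{wang} gives the characterization announced in the introduction.

\begin{corollary}[Any two costs can be avoided, but not all three]\label{cor:main}
Fix $\rho\in(0,1)$, and let $A_*=2$ and $\eps=(1-\rho)^2/(4m)$. There are constants $c,C>0$, depending only on $\rho$, such that for all $m\ge m_0$, $H\ge3$, and $S\ge m^{100}$,
\[
 c\min\{\log S,\ m,\ H\log m\}\le\log N\le C\min\{\log(SH),\ m\log(mH),\ H\log(mH)\}.
\]
\end{corollary}

\begin{remark}[A fail state removes the hardness]\label{rem:fail}
Suppose that $\rho>0$ and that some state is nominally absorbing and pays zero to everybody. Then a Markov implementation needs only $(2A_*/(\rho\eps))^{O(\rho^{-1}\log(2/(\rho\eps)))}$ queries, whatever $S$, $m$, and $H$ are (Proposition~\ref{prop:fail}). For one agent the worst-state term has no effect on the greedy action, so a fail state may look like a technical convenience. For equilibria it changes the cost from exponential to quasi-polynomial.
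\end{remark}

\begin{remark}[Scope of the bounds]\label{rem:scope}
Both lower bounds count only the queries made before the first recommendation. They hold whether nature adapts to the history or fixes a kernel in advance, and so does Theorem~\ref{thm:upper}(i). Theorem~\ref{thm:upper}(ii) uses our convention that nature sees whether the recommendation was obeyed before it picks the row. In other words, nature knows the continuation policy, as it automatically does in the Markov case.
\end{remark}

\section{Proof overview}\label{sec:overview}

The four steps below are carried out in Appendices~\ref{app:trim}--\ref{app:many}.

\textbf{Step 1: robust values split into a local part and a global part.}
For a Markov policy, define the \emph{reduced values} $W^\pi_{i,h}$ and $W^\dagger_{i,h}$ by~\eqref{eq:bellman} with $\cL_{\rho_i}$ in place of $\rob_{\rho_i}$. They differ from the robust values by constants that do not depend on the state, and Lemma~\ref{lem:reduced} gives
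\begin{equation}\label{eq:gap}
 V^\dagger_{i,1}(s)-V^\pi_{i,1}(s)=W^\dagger_{i,1}(s)-W^\pi_{i,1}(s)+\rho_i\sum_{h=2}^H\bigl(\min W^\dagger_{i,h}-\min W^\pi_{i,h}\bigr).
\end{equation}
The reduced values are discounted, while the sum weights all stages equally.

\textbf{Step 2: the local part suffices for making recommendations.}
Adding a constant to a player's payoff table changes neither the equilibria nor the optimal punishments. Algorithm~\ref{alg:nested} estimates the reduced values of its own policy, which takes a recursion down to stage $H$. Algorithm~\ref{alg:multi} estimates reduced minmax values instead. Each level lowers its error by the factor $1-\rho/4$ and raises its cost bound by the factor $4JM$, so logarithmically many levels suffice.

\textbf{Step 3: two players can be made to evaluate a deep formula.}
The players descend a binary tree of parity gates and take turns announcing the values of the two children. Each announcement is scored against the next one. A large nominal probability of an idle state lets nature erase any gain, but not any loss. A truthful player therefore has reduced value exactly zero even if its opponent errs a little. The sum in~\eqref{eq:gap} then bounds the error probability at every state, with no accumulation over the depth. The first announcement reveals the parity of all leaves.

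\textbf{Step 4: many players can be made to search a tree, whatever the policy.}
Each internal node of a tree has a secret key, which is a joint action, and playing close to the key \emph{opens} the node. Leaves are always open. After each move a small random set of players is audited. An audited player loses a payment if its last action disagreed with the key and the new node is opened. If the root is not opened, then the first opened node on the path very likely catches a player who has never been audited. Until that audit, the player's worst-case kernel dominates one reference kernel common to all players. Summing the gaps of all players shows that every equilibrium opens the root with probability at least $1/2$. The simulator reveals a key only in small pieces, at opened children, so opening the root requires either a lucky guess or queries to exponentially many leaves.

\section{Conclusion}

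TV robustness shortens the lookahead of a single agent to about $\rho^{-1}\log(H/\eps)$ stages. A fixed number of players keep this benefit if the mediator may punish, and they lose it if the equilibrium must be Markov. With many players, no mediator keeps it without paying a power of the number of joint actions. Hence a guarantee that is polynomial in $m$, $H$, and $1/\eps$ must contain a power of $S$, even when only one episode is to be played.

\textbf{Limitations and future work.}
The two sides of Corollary~\ref{cor:main} differ by a logarithmic factor, and we have not optimized the constants. Theorem~\ref{thm:many} uses an accuracy of order $1/m$. We do not know the cost of history-dependent equilibria for many players at constant accuracy. We also do not know whether Theorem~\ref{thm:upper}(ii) holds when nature never sees the recommendations. Finally, our hard kernels are unstructured, and factored dynamics may be easier.

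\begin{thebibliography}{99}\small
\bibitem{beck} C.~Beck, A.~Jentzen, K.~Kleinberg, and T.~Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.
\bibitem{bcb} S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5(1), 2012.
\bibitem{dgz} C.~Daskalakis, N.~Golowich, and K.~Zhang. The complexity of Markov equilibrium in stochastic games. In \emph{COLT}, 2023.
\bibitem{dnw} C.~Dwork, M.~Naor, and H.~Wee. Pebbling and proofs of work. In \emph{CRYPTO}, 2005.
\bibitem{farina} G.~Farina, A.~Kontogiannis, I.~Panageas, and V.~Pollatos. The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897, 2026.
\bibitem{foster} D.~J. Foster, N.~Golowich, and S.~M. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. arXiv:2303.12287, 2023.
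\bibitem{gai} J.~Gai and L.~Shi. Taming the curses of multiagency in robust Markov games with large state space through linear function approximation. arXiv:2605.03125, 2026.
\bibitem{ghosh} D.~Ghosh, G.~K. Atia, and Y.~Wang. Interactive distributionally robust multi-agent learning with general function approximation. arXiv:2609.32048, 2026.
\bibitem{iyengar} G.~N. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2), 2005.
\bibitem{jiang} R.~Jiang and Y.~Guan. Risk-averse two-stage stochastic program with distributional ambiguity. \emph{Operations Research}, 66(5), 2018.
\bibitem{kmn} M.~Kearns, Y.~Mansour, and A.~Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49, 2002.
\bibitem{kms} M.~Kearns, Y.~Mansour, and S.~Singh. Fast planning in stochastic games. In \emph{UAI}, 2000. arXiv:1301.3867.
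\bibitem{lu} M.~Lu, H.~Zhong, T.~Zhang, and J.~Blanchet. Distributionally robust reinforcement learning with interactive data collection: Fundamental hardness and near-optimal algorithms. In \emph{NeurIPS}, 2024.
\bibitem{lfkn} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for interactive proof systems. \emph{Journal of the ACM}, 39(4), 1992.
\bibitem{nilim} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5), 2005.
\bibitem{panaganti} K.~Panaganti, Z.~Xu, D.~Kalathil, and M.~Ghavamzadeh. Robust reinforcement learning using offline data. In \emph{NeurIPS}, 2022.
\bibitem{icvar} Y.~Pariente and V.~Indelman. Online risk-averse planning in POMDPs using iterated CVaR value function. arXiv:2601.20554, 2026.
\bibitem{rss} T.~Shazman, I.~Lev-Yehudi, R.~Benchetrit, and V.~Indelman. Online robust planning under model uncertainty: A sample-based approach. arXiv:2509.10162, 2025.
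\bibitem{shi2} L.~Shi, J.~Gai, E.~Mazumdar, Y.~Chi, and A.~Wierman. Breaking the curse of multiagency in robust multi-agent reinforcement learning. arXiv:2409.20067, 2024.
\bibitem{shi} L.~Shi, E.~Mazumdar, Y.~Chi, and A.~Wierman. Sample-efficient robust multi-agent reinforcement learning in the face of environmental uncertainty. arXiv:2404.18909, 2024.
\bibitem{solan} E.~Solan and N.~Vieille. Correlated equilibrium in stochastic games. \emph{Games and Economic Behavior}, 38(2), 2002.
\bibitem{wang} Y.~Wang. Breaking the joint action space dependence in distributionally robust multi-agent reinforcement learning. arXiv:2611.32812, 2026.
\end{thebibliography}

\clearpage
\appendix

\section*{Organization of the appendix and notation}
Appendix~\ref{app:trim} develops the trimmed backup, and Appendix~\ref{app:upper} analyzes the two mediators. Appendices~\ref{app:two} and~\ref{app:many} prove the lower bounds and can be read independently of each other.

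The hard games are described stage by stage, and each has an absorbing state that is present at every stage. To obtain one state space, we number the states of each stage and turn every unused number into a copy of the absorbing state, with the same rewards and nominal rows. All statements about the absorbing state apply to its copies.

\section{The trimmed backup}\label{app:trim}

\begin{lemma}[Properties of the trimmed backup]\label{lem:trim}
Let $\rho\in[0,1]$, and let $Y,Y'$ be random variables with finitely many values on a common probability space.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\cL_\rho(Y)=\max_{\alpha\in\mathbb R}\{\E\min\{Y,\alpha\}-\rho\alpha\}$, and one of the values of $Y$ attains the maximum.
\item $\cL_\rho$ is monotone, $\cL_\rho(Y+c)=\cL_\rho(Y)+(1-\rho)c$ for constant $c$, and
\[
 |\cL_\rho(Y)-\cL_\rho(Y')|\le\min\bigl\{\E|Y-Y'|,\ \sqrt{1-\rho}\,\|Y-Y'\|_2\bigr\}.
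\]
\item Identity~\eqref{eq:split} holds for all $p\in\Delta(\cS)$ and $u\in\mathbb R^\cS$.
\item If $0\le u\le D$ and $\widehat p$ is the empirical law of $n$ independent draws from $p$, then $\E|\cL_\rho(\widehat p,u)-\cL_\rho(p,u)|\le D/(2\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For every feasible $\omega$ in~\eqref{eq:trim} and every $\alpha$,
\[
 \E[\omega Y]=(1-\rho)\alpha+\E[\omega(Y-\alpha)]\ge(1-\rho)\alpha+\E\min\{Y-\alpha,0\}=\E\min\{Y,\alpha\}-\rho\alpha .
\]
Choose a value $\alpha$ of $Y$ with $\Prob(Y<\alpha)\le1-\rho\le\Prob(Y\le\alpha)$. Equality holds for the feasible $\omega$ that equals $1$ on $\{Y<\alpha\}$, equals $0$ on $\{Y>\alpha\}$, and is constant on $\{Y=\alpha\}$.

(b) The first two claims are immediate from~\eqref{eq:trim}. If $\omega$ is optimal for $Y'$, then $\cL_\rho(Y)-\cL_\rho(Y')\le\E[\omega|Y-Y'|]$. Now use $\omega\le1$, or the Cauchy--Schwarz inequality with $\E\omega^2\le\E\omega=1-\rho$, and exchange $Y$ and $Y'$.

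(c) If $\TV(q,p)\le\rho$, the measure $\min\{p,q\}$ has mass at least $1-\rho$. Scaling it down gives a feasible $\omega$ with $\omega p\le q$. The rest of $q$ has mass $\rho$, so $qu\ge\cL_\rho(p,u)+\rho\min u$. Conversely, take an optimal $\omega$ and add to $\omega p$ an atom of mass $\rho$ at a minimizer of $u$. The result lies in the ball and attains the bound.

(d) Wang~\cite[Proposition~A.3]{wang} proves $\E|\rob_\rho(\widehat p,u)-\rob_\rho(p,u)|\le(\max u-\min u)/(2\sqrt n)$. By (c), the difference is unchanged when $\rob_\rho$ is replaced by $\cL_\rho$.
\end{proof}

We also use that $\rob_\rho(p,\cdot)$ is monotone and commutes with adding a constant, which is clear from its definition.

\begin{lemma}[Reduced values]\label{lem:reduced}
For a Markov policy, the reduced values lie in $[0,D]$, and
\[
 V^\pi_{i,h}(s)=W^\pi_{i,h}(s)+\rho_i\sum_{t=h+1}^H\min W^\pi_{i,t}.
\]
The same identity holds with $\dagger$ in place of $\pi$. In particular, \eqref{eq:gap} holds.
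\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trim}(b) and induction, reduced values at stage $h$ lie between $0$ and $\sum_{t=0}^{H-h}(1-\rho_i)^t\le D$. Suppose that $V_{h+1}=W_{h+1}+c$ for a constant $c$. Then~\eqref{eq:split} gives, for every row $p$,
\[
 \rob_{\rho_i}(p,V_{h+1})=\cL_{\rho_i}(p,W_{h+1})+\rho_i\min W_{h+1}+c .
\]
The last two terms are constant, so they pass through the expectations and maxima in~\eqref{eq:bellman}.
\end{proof}

\section{The two mediators: proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{The Markov mediator}

We use the following guarantee for EXP3 with $A$ actions, $T$ rounds, and learning rate $\sqrt{2\log A/(AT)}$ \cite[Theorem~3.1]{bcb}. Suppose that each loss vector $z_t\in[0,1]^A$ is conditionally independent of the learner's draw $I_t$ given the past. Then, for every fixed action $b$,
\begin{equation}\label{eq:exp3}
 \E\sum_{t=1}^T\bigl(z_t(I_t)-z_t(b)\bigr)\le\sqrt{2TA\log A}.
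\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Let $\pi_h(\cdot\mid s)$ be the law of $\Rec_h(s)$. Since all calls are fresh, the mediator follows the Markov policy $\pi$, which is determined by the nominal kernel. Put $Q_{i,h}(s,a)=r_{i,h}(s,a)+\cL_{\rho_i}(p_a,W^\pi_{i,h+1})$. The range argument of Lemma~\ref{lem:reduced} shows that all outputs of $\Pay$ and $\Eval$ lie in $[0,D]^m$.

\emph{Step 1. Bound the bias of the feedback.}
Let $\bar Q_{i,h}(s,a)=\E\,\Pay_h(s,a)_i$ and $\beta_h=\max_{i,s,a}|\bar Q_{i,h}(s,a)-Q_{i,h}(s,a)|$, so that $\beta_H=0$. The number $\Eval_h(s)_i$ averages $n$ independent variables in $[0,D]$ whose common mean is within $\beta_h$ of $W^\pi_{i,h}(s)$. Hence
\[
 \E\bigl|\Eval_h(s)_i-W^\pi_{i,h}(s)\bigr|\le\beta_h+D/(2\sqrt n).
\]
In a call of $\Pay_{h-1}$, replace each $Y_{j,i}$ by $W^\pi_{i,h}(X_j)$. By Lemma~\ref{lem:trim}(b), the expected absolute change of the output is at most the right-hand side above. By Lemma~\ref{lem:trim}(d), replacing the empirical row by the nominal row costs another $D/(2\sqrt n)$. Thus $\beta_{h-1}\le\beta_h+D/\sqrt n$, and every $\beta_h$ is at most $HD/\sqrt n\le\eps/(4H)$.

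\emph{Step 2. Bound the gain from a one-stage deviation.}
Fix $h$, $s$, and $i$. As in~\cite{wang}, imagine that each round of $\Rec_h(s)$ first draws an independent output of $\Pay_h(s,a)$ for every $a$ and then reveals only the one for $a_t$. This does not change the law of the run. The outputs for the actions $(b,a_{-i,t})$, $b\in\cA_i$, define a loss vector that is conditionally independent of $a_{i,t}$. Since $\pi_h(\cdot\mid s)$ is the law of $a_\tau$, inequality~\eqref{eq:exp3} gives
\[
 \E_{a\sim\pi_h(\cdot\mid s)}\bigl[\bar Q_{i,h}(s,(b,a_{-i}))-\bar Q_{i,h}(s,a)\bigr]\le D\sqrt{2A_i\log A_i/T}\le\eps/(2H).
\]
By Step~1, the same expression with $Q$ in place of $\bar Q$ is at most $\eps/H$.

\emph{Step 3. Sum over the stages.}
By Lemma~\ref{lem:reduced} and~\eqref{eq:split}, the table $Q_{i,h}(s,\cdot)$ differs by a constant from $a\mapsto r_{i,h}(s,a)+\rob_{\rho_i}(p_a,V^\pi_{i,h+1})$. Therefore, by~\eqref{eq:bellman} and Step~2, the bound $V^\dagger_{i,h+1}\le V^\pi_{i,h+1}+c$ implies $V^\dagger_{i,h}\le V^\pi_{i,h}+c+\eps/H$. The gap at the first stage is at most $\eps$.

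\emph{Step 4. Count the queries.}
The cost $c_h$ of $\Pay_h$ satisfies $c_H=0$ and $c_h=n+n^2(T+1)c_{h+1}$. With $\Gamma=3n^2T$ this gives $c_h\le n\Gamma^{H-1-h}$ for $h<H$. An episode costs $T\sum_hc_h\le2nT\Gamma^{H-2}\le\Gamma^{H-1}$. Substituting~\eqref{eq:par1} completes the proof.
\end{proof}

\begin{proposition}[Games with a fail state]\label{prop:fail}
Let $\rho>0$, $0<\eps\le1$, and $L=\lceil\rho^{-1}\log(2/(\rho\eps))\rceil+1$. On games with a nominally absorbing state at which all rewards vanish, an $\eps$-robust CCE has a Markov implementation with $(2A_*/(\rho\eps))^{O(L)}$ queries.
\end{proposition}

\begin{proof}
If $H=1$, no query is needed, and if $2\le H\le L$, apply Theorem~\ref{thm:upper}(i). Otherwise apply it with accuracy $\eps/2$ to the first $L$ stages, and recommend a fixed action afterwards. All reduced values are nonnegative and vanish at the fail state. By Lemma~\ref{lem:reduced} they equal the robust values, both in the full and in the truncated game. At stage $L+1$ the reduced values of the full game lie in $[0,1/\rho]$. By Lemma~\ref{lem:trim}(b), truncation lowers each first-stage value by an amount between $0$ and $(1-\rho)^L/\rho\le\eps/2$. The gap in the full game is thus at most $\eps$.
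\end{proof}

\subsection{The multilevel estimate}

The maximum over $\alpha$ in Algorithm~\ref{alg:multi} is taken after sampling, so we need a variance bound that is uniform in $\alpha$.

\begin{lemma}[Uniform fluctuation of clipped differences]\label{lem:unif}
Let $(Y_j,Y_j')$, $j\in[n]$, be independent copies of a bounded pair $(Y,Y')$, and let $f_j(\alpha)=\min\{Y_j,\alpha\}-\min\{Y'_j,\alpha\}$. Then
\[
 \Bigl\|\sup_\alpha\Bigl|\frac1n\sum_j\bigl(f_j(\alpha)-\E f_j(\alpha)\bigr)\Bigr|\Bigr\|_2\le\frac{4\|Y-Y'\|_2}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
By symmetrization, the left-hand side is at most $\frac2n\|\sup_\alpha|\sum_j\sigma_jf_j(\alpha)|\|_2$, where the $\sigma_j$ are independent uniform signs. Given the pairs, let $\xi_j$ be uniform on the interval with endpoints $Y_j$ and $Y'_j$, independently of the signs. Then $f_j(\alpha)=(Y_j-Y'_j)\Prob(\xi_j\le\alpha\mid Y_j,Y'_j)$. By Jensen's inequality, it suffices to bound the norm of
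\[
 \sup_\alpha\Bigl|\sum_{j:\,\xi_j\le\alpha}\sigma_j(Y_j-Y'_j)\Bigr|.
\]
Condition on everything except the signs, and order the indices by $\xi_j$. The sums above are partial sums of independent centered variables. Doob's inequality bounds the conditional second moment of their largest absolute value by $4\sum_j(Y_j-Y'_j)^2$. The norm is therefore at most $2\sqrt n\,\|Y-Y'\|_2$.
\end{proof}

Define the reduced minmax values by $W^*_{i,H+1}=0$ and
\begin{equation}\label{eq:minmax}
 Q^*_{i,h}(s,a)=r_{i,h}(s,a)+\cL_{\rho_i}(p_a,W^*_{i,h+1}),\qquad W^*_{i,h}(s)=\val_i\bigl(Q^*_{i,h}(s,\cdot)\bigr).
\end{equation}
As in Lemma~\ref{lem:reduced}, all these numbers lie in $[0,D]$.

\begin{lemma}[Error and cost of Algorithm~\ref{alg:multi}]\label{lem:multi}
Let $\theta=1-\rho/4$. For all $k\ge0$, $h$, $s$, and $i$, a call of $\Tab^k_h(s)$ makes at most $(4JM)^k$ queries, and its output satisfies
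\[
 \Bigl\|\max_a\bigl|\widehat Q_i(a)-Q^*_{i,h}(s,a)\bigr|\Bigr\|_2\le D\theta^k .
\]
\end{lemma}

\begin{proof}
We use induction on $k$. The cases $k=0$ and $h=H$ are immediate, so let $k\ge1$ and $h<H$. The map $\val_i$ and the clipping are $1$-Lipschitz. By the induction hypothesis,
\begin{equation}\label{eq:level}
 \bigl\|\Mm^\ell_{h+1}(s')_i-W^*_{i,h+1}(s')\bigr\|_2\le D\theta^\ell\qquad(0\le\ell<k,\ s'\in\cS).
\end{equation}

\emph{The mean.}
Fix $a$, draw $X\sim p_a$, and let $Y=\Mm^{k-1}_{h+1}(X)_i\in[0,D]$. Level $0$ returns zero, so the sum defining $\widehat\varphi_{i,a}$ telescopes in expectation to $\E\widehat\varphi_{i,a}(\alpha)=\E\min\{Y,\alpha\}$ for $\alpha\in[0,D]$. By Lemma~\ref{lem:trim}(a), the maximum of $\E\widehat\varphi_{i,a}(\alpha)-\rho_i\alpha$ over $[0,D]$ is $\cL_{\rho_i}(Y)$. By Lemma~\ref{lem:trim}(b) and~\eqref{eq:level},
\[
 \bigl|\cL_{\rho_i}(Y)-\cL_{\rho_i}(p_a,W^*_{i,h+1})\bigr|\le\sqrt{1-\rho_i}\,D\theta^{k-1}\le(1-\rho/2)D\theta^{k-1}.
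\]

\emph{The fluctuation.}
The two estimates at level $\ell$ use the same successor, so~\eqref{eq:level} gives $\|Y_{\ell j,i}-Y'_{\ell j,i}\|_2\le2D\theta^{\ell-1}$. Since $\theta\ge3/4$ and $M\ge16$, Lemma~\ref{lem:unif} yields
\[
 \Bigl\|\sup_\alpha\bigl|\widehat\varphi_{i,a}(\alpha)-\E\widehat\varphi_{i,a}(\alpha)\bigr|\Bigr\|_2
 \le\sum_{\ell=1}^{k-1}\frac{8D\theta^{\ell-1}}{M^{(k-\ell)/2}}
 \le\frac{8D\theta^{k-1}}{\theta\sqrt M-1}\le\frac{16D\theta^{k-1}}{\sqrt M}.
\]
Taking the maximum over $a$ costs at most a factor $\sqrt J$, and $16\sqrt{J/M}\le\rho/4$. The total error is at most $(1-\rho/2+\rho/4)D\theta^{k-1}=D\theta^k$.

\emph{The cost.}
One sample at level $\ell\ge1$ costs at most $1+(4JM)^\ell+(4JM)^{\ell-1}\le2(4JM)^\ell$ queries. The call therefore costs at most $2JM^k\sum_{\ell=1}^{k-1}(4J)^\ell\le(4JM)^k$.
\end{proof}

\subsection{The trigger mediator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
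The query bound follows from Lemma~\ref{lem:multi}, from~\eqref{eq:par2}, and from $D\le H$. Let $\pi^j_h(\cdot\mid s)$ be the law of the recommendation in mode $j\in\{0,1,\dots,m\}$. The mode is a function of the history, so the mediator follows a single policy. Put $\eta=2D\theta^{k_*}\le\eps/(2H)$ and fix a player $i$.

\emph{Step 1. Obtain the one-stage guarantees.}
Define $G_h$ and $v_h$ as $Q^*_{i,h}$ and $W^*_{i,h}$ in~\eqref{eq:minmax}, but with $\rob_{\rho_i}$ in place of $\cL_{\rho_i}$. The induction in Lemma~\ref{lem:reduced} shows that $G_h-Q^*_{i,h}$ and $v_h-W^*_{i,h}$ equal one and the same constant. Suppose that the table $\widehat Q_i$ has error $e$ in the maximum norm. Then, under $Q^*_{i,h}(s,\cdot)$, player $i$ gains at most $2e$ by deviating from the computed CCE, and the computed punishment holds it to at most $W^*_{i,h}(s)+2e$. For a fixed action $b$, both inequalities are linear in the computed distribution. Taking expectations and using Lemma~\ref{lem:multi} gives, for all $h$, $s$, and $b$,
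\begin{align}
 \E_{a\sim\pi^0_h(\cdot\mid s)}\bigl[G_h(s,(b,a_{-i}))-G_h(s,a)\bigr]&\le\eta,\label{eq:onpath}\\
 \E_{a\sim\pi^i_h(\cdot\mid s)}\,G_h(s,(b,a_{-i}))&\le v_h(s)+\eta.\label{eq:punish}
\end{align}

\emph{Step 2. Compare obedience with deviation.}
Let $o_h$ be the robust value of obedience in mode $0$. Let $f_h$ and $z_h$ be the robust best-response values in modes $0$ and $i$, which are the only modes that occur when the others obey. We show by backward induction that
\begin{equation}\label{eq:three}
 o_h\ge v_h-(H-h+1)\eta,\qquad z_h\le v_h+(H-h+1)\eta,\qquad f_h\le o_h+2(H-h+1)\eta .
\end{equation}
All terms vanish at stage $H+1$. Assume~\eqref{eq:three} at stage $h+1$, fix $s$, and write $t=H-h$ and $G=G_h(s,\cdot)$. The payoff of obeying a recommendation $a$ is
\[
 g(a)=r_{i,h}(s,a)+\rob_{\rho_i}(p_a,o_{h+1})\ge G(a)-t\eta .
\]
By~\eqref{eq:onpath} and the definition of $\val_i$, we have $\E_{\pi^0}G(a)\ge\max_b\E_{\pi^0}G(b,a_{-i})-\eta\ge v_h(s)-\eta$. This proves the first bound. The second follows from~\eqref{eq:punish} and $z_{h+1}\le v_{h+1}+t\eta$.

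For the third, let the deviator play $b$ in mode $0$ while $a$ is recommended. If $a_i=b$, the mode stays $0$ and the deviator obtains at most $g(a)+2t\eta$. If $a_i\ne b$, nature knows that the mode becomes $i$, and the deviator obtains at most $G(b,a_{-i})+t\eta$. In both cases it obtains at most
\[
 g(a)+2t\eta+G(b,a_{-i})-G(a).
\]
Averaging over $a$ and using~\eqref{eq:onpath} gives $f_h(s)\le o_h(s)+(2t+1)\eta$. This completes the induction. At $h=1$ the gap is at most $2H\eta\le\eps$.
\end{proof}

\section{Two players: proof of Theorem~\ref{thm:two}}\label{app:two}

\subsection{The games}

Let $L=\min\{H-2,\lfloor\log_2(S-1)\rfloor-1\}\ge1$. Then $2^{L+1}+1\le S$ and $2^L\ge\frac14\min\{S,2^H\}$. Each leaf $x\in\{0,1\}^L$ of a binary tree carries a hidden bit $\chi(x)$, and $\chi(x)=\chi(x0)\oplus\chi(x1)$ at the internal nodes. Put $\lambda=\rho(1-\rho)$. The \emph{mover} $\iota(d)$ at depth $d$ is player $1$ for even $d$ and player $2$ for odd $d$. Both players have the action set $\{0,1\}^2$.

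The game has $L+2$ stages. Rewards that are not mentioned are zero. We use rewards in $[-1/2,1/2]$, which does not affect~\eqref{eq:gap}; adding $1/2$ to all of them changes no gap.
\begin{itemize}
\item An idle state $\bot$ is absorbing at every stage.
\item At stage $d+1$, for $0\le d\le L$, the other states are the pairs $(x,c)$ with $x\in\{0,1\}^d$ and $c\in\{0,1\}$. The pair is \emph{true} if $c=\chi(x)$ and \emph{false} otherwise.
\item At $(x,c)$ with $d<L$, only the mover's action $y=(y_0,y_1)$ matters. If $d\ge1$, player $\iota(d-1)$ receives $1/2$ when $c=y_0\oplus y_1$ and $-1/2$ otherwise. The next state is $(x0,y_0)$ or $(x1,y_1)$ with probability $\lambda/2$ each, and $\bot$ with probability $1-\lambda$.
\item At depth $L$, a true pair leads to the state $+$ and a false pair to the state $-$. There, at stage $L+2$, player $\iota(L-1)$ receives $1/2$ or $-1/2$, respectively.
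\end{itemize}
No stage has more than $2^{L+1}+1$ states. The rewards do not depend on $\chi$, and each nominal row depends on at most one leaf bit.

\subsection{Every Markov equilibrium is nearly truthful}

For a Markov policy and $d<L$, let $e_d$ be the largest probability, over the pairs $(x,c)$ at depth $d$, that the mover's recommendation differs from $(\chi(x0),\chi(x1))$.

\begin{lemma}[Errors do not accumulate]\label{lem:truth}
If $\pi$ is a Markov $\eps$-robust CCE with $\eps\le\lambda^2/64$, then $e_d\le1/8$ for all $d<L$.
\end{lemma}

\begin{proof}
\emph{Step 1. Isolate one stage in the gap.}
At each state at most one player's action matters. For a given continuation vector, the deviation backup in~\eqref{eq:bellman} is therefore at least the obedience backup, and the same holds with $\cL_\rho$. By monotonicity, $W^\dagger_{i,h}\ge W^\pi_{i,h}$ everywhere. Every difference on the right-hand side of~\eqref{eq:gap} is thus nonnegative, and
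\begin{equation}\label{eq:stagegap}
 \min W^\dagger_{i,h}-\min W^\pi_{i,h}\le\eps/\rho\qquad\text{for all }i\text{ and }h.
\end{equation}
For $h=1$, this follows by taking for $s$ a minimizer of $W^\pi_{i,1}$.

\emph{Step 2. Compute the backup.}
All reduced values vanish at $\bot$. Let $p$ be the row of a pair at depth $d<L$, and let $u$ vanish at $\bot$ and take the values $u_0,u_1$ at the two other successors. Then
\begin{equation}\label{eq:cap}
 \cL_\rho(p,u)=\tfrac\lambda2\bigl(\min\{u_0,0\}+\min\{u_1,0\}\bigr).
\end{equation}
Indeed, the right-hand side is a lower bound because $0\le\omega\le1$. To attain it, put $\omega=1$ on the successors of negative value and $\omega=0$ on the other successors different from $\bot$. The mass still required lies in $[1-\rho-\lambda,1-\rho]$. Since $\lambda\le\min\{\rho,1-\rho\}$, this interval is contained in $[0,1-\lambda]$, so $\bot$ can supply it.

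\emph{Step 3. Induct from the leaves.}
For $d=L-1,\dots,0$ and $i=\iota(d)$, we prove that $W^\dagger_{i,d+1}=0$ at all states and that $e_d\le1/8$. We first claim that, at depth $d+1$,
\begin{equation}\label{eq:child}
 W^\dagger_{i,d+2}\ge0\ \text{ at true pairs},\qquad W^\pi_{i,d+2}\le-(1-\rho)/4\ \text{ at false pairs}.
\end{equation}
If $d+1=L$, both reduced values equal $(1-\rho)/2$ at true pairs and $-(1-\rho)/2$ at false pairs. If $d+1<L$, then $e_{d+1}\le1/8$. The expected immediate reward of $i$ is then at least $3/8$ at true pairs and at most $-3/8$ at false pairs. The continuation term is nonpositive by~\eqref{eq:cap}. For the best response it is zero, because $W^\dagger_{i,d+3}=0$. The last equality is the induction hypothesis when $d+2<L$. When $d+2=L$, it holds because $i$ receives no further reward. This proves~\eqref{eq:child}.

The mover receives no reward at its own stage. By~\eqref{eq:cap} and~\eqref{eq:child}, no action gives the deviator a positive value and the truthful action gives zero. Hence $W^\dagger_{i,d+1}=0$. Under obedience every action has value at most zero. An untruthful action has a false successor, so its value is at most $-\lambda(1-\rho)/8$. Thus $\min W^\pi_{i,d+1}\le-e_d\lambda(1-\rho)/8$, and~\eqref{eq:stagegap} gives $e_d\le8\eps/\lambda^2\le1/8$.
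\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Start a Markov implementation at a pair of depth $0$, and let $y$ be its first recommendation to player $1$. By Lemma~\ref{lem:truth}, for every $\chi$ the bit $y_0\oplus y_1$ equals the parity of all $2^L$ leaf bits with probability at least $\frac23\cdot\frac78>\frac12$. Now draw the leaf bits independently and uniformly. After fewer than $2^L$ queries, some leaf has not been queried, so the parity is uniform given everything the mediator has seen. Its success probability is then exactly $1/2$. Hence $\NM\ge2^L$.
\end{proof}

\section{Many players: proof of Theorem~\ref{thm:many}}\label{app:many}

\subsection{The games}

Let $w=\lceil32\log m\rceil$ and $K=m^2$, and fix an integer $L$ with $1\le L\le m/(16w)$.

\begin{lemma}[Audit sets]\label{lem:audit}
There are sets $B_1,\dots,B_K\subseteq[m]$ of size at most $w$, with $B_1=\emptyset$, such that every $F\subseteq[m]$ with $|F|\ge m/16$ is disjoint from $B_j$ for at most $m$ indices $j$.
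\end{lemma}

\begin{proof}
Form each of $B_2,\dots,B_K$ from $w$ independent uniform elements of $[m]$. Each such set misses a fixed $F$ with probability at most $e^{-w/16}\le m^{-2}$. The probability that at least $m$ of them miss $F$ is at most $\binom Km m^{-2m}\le1/m!$. Since $2^m<m!$ for $m\ge4$, some choice has at most $m-1$ misses for every $F$. The set $B_1$ adds one.
\end{proof}

The nodes at depth $d\le L$ of a $K$-ary tree are the strings $x\in[K]^d$. Write $x^-$ for the parent of $x$, and $B(x)=B_j$ if $j$ is the last symbol of $x$. At the root, $B(x)=\emptyset$. Every player has the actions $\{0,1\}$, and each internal node has a hidden key $\kappa_x\in\{0,1\}^m$. A joint action \emph{opens} an internal node $x$ if it differs from $\kappa_x$ in at most $m/8$ coordinates. Every joint action opens every leaf.

The game has $L+2$ stages and is defined as follows.
\begin{itemize}
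\item A state $\top$ is absorbing at every stage and pays $1$ to every player.
\item At stage $d+1$, for $0\le d\le L$, the other states are triples $(x,y,Z)$. Here $x$ is a node of depth $d$, the vector $y\in\{0,1\}^{B(x)}$ records the last actions of the audited players, and $Z\subseteq B(x^-)$. At the root $Z=\emptyset$, so there is a single \emph{root state}. At stage $L+2$ the other states are pairs $(x,Z)$ with $x$ a leaf and $Z\subseteq B(x)$. At all these states, the players in $Z$ receive $1$ and the others receive $0$.
\item If $a$ is played at $(x,y,Z)$, the set of \emph{caught} players is
\[
 C=\{i\in B(x):y_i\ne\kappa_{x^-}(i)\}\quad\text{if $a$ opens $x$},\qquad C=\emptyset\quad\text{otherwise}.
\]
Put $Z'=B(x)\setminus C$. With probability $\rho$ the next state is $\top$. Otherwise the game makes a \emph{regular step}. From an internal node it moves to $(xj,a|_{B_j},Z')$ for a uniform $j\in[K]$, and from a leaf it moves to $(x,Z')$.
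\end{itemize}
No stage has more than $K^L4^w+1$ states, and the rewards do not depend on the keys.

\subsection{Every equilibrium opens the root}

\begin{lemma}[The first recommendation]\label{lem:root}
Fix the keys and let $\eps\le(1-\rho)^2/(4m)$. At the root state, every $\eps$-robust CCE $\pi$ recommends an action that opens the root with probability at least $1/2$.
\end{lemma}

\begin{proof}
All values in this proof are taken at the root state. Let $\phi_i$ be the fraction of indices $j\in[K]$ with $i\in B_j$.

\emph{Step 1. Following the keys guarantees a benchmark.}
Let player $i$ play $\kappa_x(i)$ at every internal node $x$. For $d\in[L]$, call a state of stage $d+1$ \emph{safe} if it is $\top$, or if it is a triple with $i\in B(x)$ and $y_i=\kappa_{x^-}(i)$. From any state of stage $d$, whatever the others play, the nominal probability of a safe successor is at least $\rho+(1-\rho)\phi_i$. Under any row in the TV ball it is therefore at least $(1-\rho)\phi_i$. Every nominal successor of a safe state pays $i$, so under any row in the ball the successor pays $i$ with probability at least $1-\rho$. Summing the rewards of the stages $3,\dots,L+2$ gives
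\begin{equation}\label{eq:dev}
 V^\dagger_{i,1}\ge L(1-\rho)^2\phi_i .
\end{equation}

\emph{Step 2. Under obedience, every catch lowers the benchmark.}
Define a kernel $P^{(i)}$ by changing the rows of the triples. It makes a regular step with probability $1-\rho$. With probability $\rho$, instead of moving to $\top$, it makes a regular step with two changes: $i$ is deleted from $Z'$, and at an internal node $j$ is uniform among the indices with $i\notin B_j$. Such indices exist because $B_1=\emptyset$. Only mass $\rho$ has been moved, so nature may use $P^{(i)}$.

Let $\Prob^{(i)}$ be the law of obedient play from the root state under $P^{(i)}$. This play never visits $\top$. Write $x_d$ for its node at depth $d$ and $C_d$ for the set caught there. For $d\in[L]$ we have $\Prob^{(i)}(i\in B(x_d))=(1-\rho)\phi_i$. Player $i$ is paid at stage $d+2$ exactly when $i\in B(x_d)\setminus C_d$ and the next step is an unchanged regular step. Nobody is paid at the first two stages. Hence
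\begin{equation}\label{eq:obey}
 V^\pi_{i,1}\le L(1-\rho)^2\phi_i-(1-\rho)\sum_{d=1}^L\Prob^{(i)}(i\in C_d).
\end{equation}

\emph{Step 3. Pass to a kernel common to all players.}
Let $\Prob^\circ$ be the law of obedient play when all steps are regular. Consider the event that $i$ is caught at its first audit and that this happens at depth $d$:
\[
 E_{i,d}=\bigl\{i\in C_d,\ \ i\notin B(x_1)\cup\dots\cup B(x_{d-1})\bigr\}.
\]
Take a history in this event, up to and including the action at depth $d$. Each of its $d$ transitions has probability $1/K$ under $\Prob^\circ$. In each of the first $d-1$ transitions, $i$ belongs neither to $Z'$ nor to the new audit set. Deleting $i$ then has no effect, and the transition has probability at least $(1-\rho)/K+\rho/K=1/K$ under $P^{(i)}$. The last transition has probability at least $(1-\rho)/K$. The policy contributes the same factors under both laws, however it depends on the history. Thus $\Prob^{(i)}(E_{i,d})\ge(1-\rho)\Prob^\circ(E_{i,d})$. Subtracting~\eqref{eq:obey} from~\eqref{eq:dev} and summing over $i$ yields
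\begin{equation}\label{eq:sum}
 m\eps\ge(1-\rho)^2\,\Prob^\circ\Bigl(\bigcup_{i,d}E_{i,d}\Bigr).
\end{equation}

\emph{Step 4. If the root stays closed, somebody is likely to be caught.}
Work under $\Prob^\circ$. For $d<L$, let $F_d$ be the set of players outside $B(x_1)\cup\dots\cup B(x_d)$ whose action at depth $d$ disagrees with $\kappa_{x_d}$. If $x_d$ is not opened, then $|F_d|\ge m/8-wL\ge m/16$. Say that a \emph{miss} occurs at depth $d$ if $x_d$ is not opened and $B(x_{d+1})\cap F_d=\emptyset$. The next index is uniform given the history and the current action, so by Lemma~\ref{lem:audit} a miss at depth $d$ has probability at most $m/K=1/m$. The probability of any miss is at most $L/m\le1/4$.

Suppose that the root is not opened and that no miss occurs. Let $d\ge1$ be the first depth at which the node is opened, which exists because leaves are always opened. Then there is a player $i\in B(x_d)\cap F_{d-1}$, and $E_{i,d}$ occurs. By~\eqref{eq:sum}, the probability that the root is not opened is at most $1/4+m\eps/(1-\rho)^2\le1/2$.
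\end{proof}

Step~1 holds against every behavior of nature, and Step~2 uses a fixed kernel. The lemma therefore holds under both conventions of Remark~\ref{rem:scope}.

\subsection{Opening the root takes many queries}

\begin{lemma}[Keys are found from the bottom up]\label{lem:pebble}
Let the keys be independent and uniform. An algorithm that makes at most $N<(m/(2w))^L$ queries outputs an action that opens the root with probability at most $(N+1)e^{-m/16}$.
\end{lemma}

\begin{proof}
We compare the true simulator with a modified one. The modified simulator keeps, for each internal node $x$, a set $R_x\subseteq[m]$ of \emph{exposed} coordinates, initially empty. A node is \emph{ready} if it is a leaf or if $|R_x|\ge m/2$. A query with action $a$ at a triple with node $x$ is handled as follows. If $x$ is not ready, the answer is generated as though $a$ did not open $x$, which involves no key. If $x$ is ready, the answer is generated correctly. If in addition $a$ opens $x$ and $x$ is not the root, then $B(x)$ is added to $R_{x^-}$. Queries at other states involve no key and are answered correctly.

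This simulator reads a bit of $\kappa_x$ only when that bit is exposed or when $x$ is ready. Given the entire interaction so far, the unexposed bits of a node that is not ready are therefore independent and uniform.

Treat the output as one more query at the root. Call a query \emph{lucky} if its action opens a node that is not ready. Such a node has $u>m/2$ unexposed bits, and a lucky action errs on at most $m/8\le u/4$ of them. By Hoeffding's inequality, this has conditional probability at most $e^{-u/8}\le e^{-m/16}$. With the modified simulator, some query is thus lucky with probability at most $(N+1)e^{-m/16}$.

Run both simulators with the same keys and the same randomness. They give the same answers until the first lucky query. If no query is lucky and the output opens the root, then the root is ready. Each child exposes at most $w$ coordinates of its parent, so a ready internal node has at least $m/(2w)$ distinct children that were queried while ready. Descending the tree, we find at least $(m/(2w))^L>N$ distinct queried leaves, which is impossible.
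\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Choose $m_0$ so that all $m\ge m_0$ satisfy
\[
 \frac m{2w}\ge\sqrt m,\qquad 4^w+1\le m^{46},\qquad \Bigl\lfloor\frac m{16w}\Bigr\rfloor\ge\frac m{600\log m},\qquad \frac{e^{m/16}}3-1\ge e^{m/1200}.
\]
This is possible because $32\log4<45$ and $16w\le512\log m+16$. Take
\[
 L=\min\Bigl\{H-2,\ \Bigl\lfloor\frac m{16w}\Bigr\rfloor,\ \Bigl\lfloor\frac{\log_mS}2\Bigr\rfloor-23\Bigr\}\ge1 .
\]
The games have at most $H$ stages and at most $m^{2L+46}\le S$ states. Consider a mediator that implements an $\eps$-robust CCE with $N$ queries. By Lemma~\ref{lem:root}, for every choice of keys its first recommendation at the root state opens the root with probability at least $\frac23\cdot\frac12=\frac13$. Lemma~\ref{lem:pebble} then gives
\[
 N\ge\min\bigl\{(m/(2w))^L,\ e^{m/16}/3-1\bigr\}\ge\min\bigl\{m^{L/2},\ e^{m/1200}\bigr\}.
\]
Since $H\ge3$ and $S\ge m^{100}$, the three terms defining $L$ are at least $H/3$, $m/(600\log m)$, and $\frac14\log_mS$, respectively. Hence
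\[
 N\ge\min\bigl\{m^{H/6},\ e^{m/1200},\ S^{1/8}\bigr\}\ge\min\{S,2^m,m^H\}^{1/1200}.\qedhere
\]
\end{proof}

\end{document}
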